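# Conditional Lower Bounds for Learning a Single Clause from Almost Uniform Satisfying Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liśkiewicz, Lutter, and Reischuk have shown that for fixed $k$ and $q$-bounded distributions, $k$-term DNF formulas can be learned properly in polynomial time from positive samples without false positives. They left the case of log-term DNF open. We give a negative answer, assuming that learning with errors (LWE) in dimension $d$ requires circuits of size $2^{\Omega(d^\beta)}$ for some $\beta>1/2$. The answer holds already for a single monotone clause, for arbitrary circuits as hypotheses, and for every fixed $q>1$. It also holds for the uniform distribution if, as in their definition, false positives must be excluded with certainty.

If LWE is exponentially hard, clauses of length $k\le\log n$ require time $n^{\Omega(k/(\log k\,\log\log n))}$, while $n^{O(k)}$ suffices. We also reduce the learning of arbitrary $j$-juntas to that of clauses of length $k=2j$, for $q=2k$. For XOR-MAJ juntas, length $O(j)$ suffices for every fixed $q>1$. Hence the optimal exponent is $\Theta(k)$ if these juntas require time $n^{\Omega(j)}$.

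**Keywords:** learning from positive samples, $q$-bounded distributions, $k$-term DNF formulas, juntas, learning with errors

## 1 Introduction

A learner that sees only positive samples and may not accept a negative one has to locate the regions that its samples avoid. For $k$-term DNF formulas over $n$ variables, Valiant's algorithm [18] does this by exhaustive search. It inspects all clauses of length at most $k$ and keeps those that no sample falsifies. This takes time $n^{O(k)}$, works for every distribution, and returns a $k$-CNF formula.

More can be expected when the distribution is close to uniform. A distribution is called *$q$-bounded* if any two of its probabilities differ by a factor of at most $q$. Extending a result of Flammini et al. [6] for $k=2$, Liśkiewicz, Lutter, and Reischuk [12] gave, for every fixed $k$, a polynomial time learner for such distributions that

(a) uses positive samples only,
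(b) outputs a $k$-term DNF formula,
(c) never produces false positives, and
(d) achieves arbitrarily small relative error.

Its first phase is still Valiant's search. Using [10], they also show that $n$-term DNF requires exponentially many samples. They ask whether efficient learning extends to slowly growing $k$, and list log-term DNF as open.

Results for the uniform distribution make a positive answer look plausible. Monotone log-term DNF formulas can be learned from positive samples in polynomial time [16]. With two-sided error $\varepsilon$, the exponent for general $k$-term DNF drops to $O(\log(k/\varepsilon))$ [4].

### 1.1 Our Contribution

We show that, under common hardness assumptions, the exhaustive search cannot be shortened substantially. The hard concept is a single monotone clause $x_{i_1}\vee\dots\vee x_{i_k}$, that is, a $k$-term DNF formula whose terms are single variables. Condition (b) is dropped altogether. For $q>1$, conditions (c) and (d) may even be replaced by two-sided error $2^{-k}/(8q^2)$. Table 1 lists the results.

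| distribution | assumption | time for one clause of length $k$ |
|---|---|---|
| fixed $q>1$, or uniform with (c) | LWE needs $2^{\Omega(d^\beta)}$, $\beta>1/2$ | superpolynomial for $k=\log n$ |
| fixed $q>1$, or uniform with (c) | LWE needs $2^{\Omega(d)}$ | $n^{\Omega(k/(\log k\log\log n))}$ for $k\le\log n$ |
| $q=2k$, or uniform with (c) | $j$-juntas need $n^{\Omega(j)}$ | $n^{\Omega(k)}$ |
| fixed $q>1$ | $j$-juntas need $n^{\Omega(j)}$ | $n^{\Omega(\sqrt k)}$ |
| fixed $q>1$ | XOR-MAJ $j$-juntas need $n^{\Omega(j)}$ | $n^{\Omega(k)}$ |
| $q\le1+2^{-k-2}$, with (c) only with high probability | none | at most $\mathrm{poly}(n,2^k)$ |

Table 1: Rows 1–2 are Theorem 2, rows 3–5 (for constant $k$) are Corollary 1, and row 6 is Lemma 1.

Thus, under the LWE assumption, the open case of [12] has a negative answer both for uniform and for $q$-bounded distributions. The bounds also indicate how little distortion makes the problem hard. Under the XOR-MAJ assumption the exponent is unbounded as soon as $q-1=2^{-o(k)}$, whereas it is constant for $q-1\le2^{-k-2}$. All our lower bounds concern running time, not the number of samples.

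The difficulty is to meet two requirements at once. A reduction has to generate samples that never fall into a certain subcube, whose position it does not know. At the same time, all other assignments, including the neighbours of that subcube, have to receive almost the same probability.

### 1.2 Related Work

A *$j$-junta* is a function that depends on at most $j$ variables. The best known learners for uniform labelled examples take time $n^{\Theta(j)}$ [14, 17]. The XOR-MAJ functions were proposed as hard instances by Blum et al. [2]. Writing a $j$-junta as a $2^j$-term DNF gives a conditional lower bound of $n^{\Omega(\log k)}$ for $k$-term DNF. This relates log-term DNF only to $(\log\log n)$-juntas and says nothing about monotone formulas. Our reduction uses $2j$ terms instead of $2^j$.

For unrestricted distributions, Daniely and Vardi [3] derived the hardness of $\omega(1)$-term DNF from local pseudorandom generators. The result closest to our LWE bound is due to Vardi [19]. From exponential hardness of LWE he excludes time $n^{o(j/(\log j\log\log n))}$ for distribution-free learning of $j$-juntas, and hence of $2^j$-term DNF. We obtain this exponent with $j$ terms and almost uniform samples. Our model is different, since it provides no negative samples, and with these a clause would be easy to learn.

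Agnostic learning of disjunctions under the uniform distribution is known to be at least as hard as learning sparse noisy parities, see [5]. The labels there are noisy everywhere, so no subcube is avoided.

Several of our tools are known: the search for large Fourier coefficients [7, 11], colour coding [1], and hybrid arguments. Section 7 adapts the technique of replacing a random matrix by LWE samples [8, 13], which Gupte, Vafa, and Vaikuntanathan [9] applied to sparse secrets. Rounding $s$ summands to $O(\log s)$ bits each also appears in [19].

Section 2 defines the learning model. Section 3 presents the reduction and states the theorems. Its two parts are analysed in Sections 4 and 5, and applied to juntas and to LWE in Sections 6 and 7.

## 2 Preliminaries and Definitions

Logarithms are binary, and $\mathrm{poly}$ denotes a polynomial whose degree is an absolute constant. The set of satisfying assignments of a formula or circuit $h$ is $\mathtt{sat}(h)$. For $S\subseteq[n]$ with $1\le|S|\le k$ we call $C_S=\bigvee_{i\in S}x_i$ a *$k$-clause*. Positive samples for $C$ are drawn from a distribution $D$ on $\{0,1\}^n$ conditioned on $\mathtt{sat}(C)$.

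A learner outputs a Boolean circuit. Its time bound $T$ includes writing this circuit, and we assume that $T$ is at least the number of variables. A run that exceeds the time bound or yields no circuit is taken to output the constant 0.

**Definition 1.** *A* $q$-learner *for $k$-clauses receives positive samples for an unknown $k$-clause $C$ and an unknown $q$-bounded distribution. With probability at least $1/2$ it outputs a circuit $h$ such that*

1. *$h$ accepts a fresh positive sample with probability at least $1/2$, and*
2. *$h$ accepts at most a fraction $1/(8q)$ of the assignments outside $\mathtt{sat}(C)$.*

*A* safe learner *is a $1$-learner that, on uniform positive samples, satisfies $\mathtt{sat}(h)\subseteq\mathtt{sat}(C)$ with probability 1.*

A $q$-learner is also a $q'$-learner for $q'\le q$. A learner for $k$-term DNF in the sense of [12, Definition 3], run with $\varepsilon=\delta=1/2$, is a $q$-learner, and for $q=1$ it is safe.

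A learner with two-sided absolute error $\varepsilon=2^{-k}/(8q^2)$ is a $q$-learner as well. Indeed, every assignment has probability at least $2^{-n}/q$. So there are at most $2^{n-k}/(8q)$ false positives, and $D(\mathtt{sat}(C))\ge1/(2q)\ge2\varepsilon$.

For extremely small distortion the problem is easy.

**Lemma 1.** *For $q\le1+2^{-k-2}$ there is a $q$-learner for $k$-clauses with running time $\mathrm{poly}(n,2^k)$.*

*Proof.* Let $\gamma=2^{-k-2}$. In a positive sample for $C_S$, a variable outside $S$ equals 1 with probability at most $(1+\gamma)/2$. A variable in $S$ does so with probability at least $(1+4\gamma)/(2+2\gamma)$. These bounds differ by at least $\gamma/2$, so $O(4^k\log n)$ samples identify $S$ with high probability. □

**Definition 2.** *A distribution $P$ on assignments* hides $S$ with ratio $r$ *if the following holds. The restriction $x_S$ is never $0$, the probabilities of all its nonzero values differ by a factor of at most $r$, and the remaining variables are uniform and independent of $x_S$.*

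Such a $P$ is the distribution of positive samples for $C_S$ under some $r$-bounded $D$. To see this, give every assignment with $x_S=0$ the least positive probability of $P$ and normalize.

We will construct these distributions from labelled data of the following kind. For a function $g$ of blocks $y_1,\dots,y_n$, let $E_ig$ denote its average over the block $y_i$.

**Definition 3.** *A* source *for a nonempty set $S\subseteq[n]$ with block length $w$ is a distribution of pairs $(y,b)\in(\{0,1\}^w)^n\times\{-1,1\}$ such that*

1. *$y$ is uniform,*
2. *$g(y):=\mathbb E[b\mid y]$ depends only on $y_S$, and*
3. *$g(y)=1$ whenever $y_S=0$.*

*The* residue *of $i\in S$ is $\lambda_i:=\max_y|E_ig(y)|$. The residue of the source is $\lambda:=\max_{i\in S}\lambda_i$.*

A small residue means that the label is almost unbiased once any single block of $S$ is unknown.

**Juntas.** Learning a junta $f:\{0,1\}^n\to\{-1,1\}$ means identifying it exactly, with probability at least $2/3$, from uniform labelled examples. An *XOR-MAJ $j$-junta* has the form
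$$f(x)=(-1)^{\sum_{i\in A}x_i+\mathrm{MAJ}(x_B)},$$
where $A$ and $B$ are disjoint, $|B|$ is odd, and $|A|+|B|\le j$. We say that a family of $j$-juntas *needs time $n^{\Omega(j)}$* if there is a $c>0$ such that, for every sufficiently large constant $j$, it cannot be learned in time $O(n^{cj})$.

**LWE.** Let $\mathbb T=\mathbb R/\mathbb Z$. For a dimension $d$, let $Q$ be the least prime with $Q\ge d^3$, and let $\alpha=d^{-2}$. An LWE sample for a secret $K\in\mathbb Z_Q^d$ is a pair
$$(u,\ \langle u,K\rangle/Q+e)\in\mathbb Z_Q^d\times\mathbb T,$$
where $u$ is uniform and $e$ is normal with mean 0 and variance $\alpha^2$. Let $H(d)$ be the least $t$ such that some randomized circuit of size $t$ distinguishes independent samples for a common uniform secret from uniform pairs with advantage at least $1/t$. Real numbers are given with $d^3$ bits of precision.

For parameters of this kind, Regev [15] gave a quantum reduction from worst-case lattice problems with polynomial approximation factors to LWE. See [19] for a discussion of exponential and subexponential hardness assumptions.

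## 3 The Main Reduction

The reduction has two parts. First, Algorithm 1 converts a source for $S$ into positive samples for the clause formed by all bits in the blocks of $S$. It keeps the pairs with label $-1$, which guarantees $y_S\neq0$. Then it pads each block and erases everything about it except whether it is zero.

> **Algorithm 1:** `Flatten`$(p)$
>
> **Input:** padding length $p\ge1$; a source with $n$ blocks of length $w$
> **Output:** an assignment to $(w+p)n$ variables
>
> 1. draw pairs $(y,b)$ until $b=-1$;
> 2. for each $i$, obtain $y'_i$ by appending $p$ uniform bits to $y_i$;
> 3. for each $i$, set $x_i\leftarrow0$ if $y'_i=0$, and otherwise draw $x_i$ uniformly from $\{0,1\}^{w+p}\setminus\{0\}$;
> 4. **return** $x=(x_1,\dots,x_n)$.

In the second part, the learner is run repeatedly on these samples, and $S$ is extracted from the circuits it returns. For $1<q\le2$ put
$$p(q):=\left\lceil\log\frac{2(q+1)}{q-1}\right\rceil .$$

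**Theorem 1.** *Let $1<q\le2$ and consider any row of the table below. Suppose that $k$-clauses over $N\ge2^{15k}n$ variables have a learner of the given type with running time $T$. Then the given class over $n$ variables can be learned in time $\mathrm{poly}(T)$. In row (b) this bound is multiplied by $2^{O(j^2)}$.*

| | class | $k$ | learner |
|---|---|---|---|
| (a) | $j$-juntas | $2j$ | safe learner or $2^{j+1}$-learner |
| (b) | $j$-juntas | $2j$ | $4j$-learner |
| (c) | $j$-juntas | $j(j+p(q))$ | $q$-learner |
| (d) | XOR-MAJ $j$-juntas | $2p(q)j$ | $q$-learner |

Choosing $N=2^{15k}n$ gives the following consequences. For the third one, use row (a) and note that $k\le\log N$ and $N=n^{O(1)}$ if $j=O(\log n)$.

**Corollary 1.**

1. *If $j$-juntas need time $n^{\Omega(j)}$, then safe learners and $2k$-learners for $k$-clauses need time $n^{\Omega(k)}$, and $q$-learners for any fixed $q>1$ need time $n^{\Omega(\sqrt k)}$.*
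2. *If XOR-MAJ $j$-juntas need time $n^{\Omega(j)}$, then for $1<q\le2$, $q$-learners for $k$-clauses need time $n^{\Omega(k/p(q))}$.*
3. *If $(\log n)$-clauses have a safe learner with time $n^{O(1)}$, or $q$-learners with time $(nq)^{O(1)}$ where $q$ is part of the input, then $O(\log n)$-juntas can be learned in polynomial time.*
4. *If $k(n)$-clauses have a polynomial time $q$-learner for some fixed $q>1$ and some $k(n)\to\infty$, then there is a constant $c$ such that $j$-juntas can be learned in time $O(n^c)$ for every fixed $j$.*

**Theorem 2.** *Let $N$ be sufficiently large, $2\le k\le\log N$, and $1<q\le2$. Let $T$ be the running time of a $q$-learner for $k$-clauses over $N$ variables, or of a safe learner, in which case we put $q=2$.*

1. *If $H(d)\ge2^{\Omega(d)}$, then*
$$T\ \ge\ N^{\Omega\left(\frac{k}{(\log k+p(q))\,\log\log N}\right)}.$$
2. *If $H(d)\ge2^{\Omega(d^\beta)}$ for some $\beta\in(1/2,1]$, then $T$ is superpolynomial in $N$ for $k=\lfloor\log N\rfloor$ and fixed $q$.*

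## 4 Flattening a Source

**Proposition 1.** *Consider a source for $S$ with residue $\lambda<1$, and let*
$$\mu:=2^{-p}+(1-2^{-p})\lambda,\qquad r(\lambda,p):=\frac{1+\mu}{1-\mu}.$$
*The output of* `Flatten`$(p)$ *hides the set of the $(w+p)|S|$ bits in the blocks of $S$ with ratio $r(\lambda,p)$. The expected number of pairs drawn is at most $4r(\lambda,p)$.*

*Proof.* Apply lines 2 and 3 to an unconditioned pair $(y,b)$, and condition on $b=-1$ afterwards. This does not change the output distribution.

Before the conditioning, $x$ is uniform. Given $x$, the blocks $y'_i$ are independent. Such a block is zero if $x_i=0$, and uniform among the nonzero strings otherwise. Given $y$, the label is independent of $x$. Therefore
$$G(x):=\mathbb E[b\mid x]=\mathbb E[g(y)\mid x]$$
depends only on $x_S$ and equals 1 if $x_S=0$.

Now let $x_i\ne0$ for some $i\in S$, and fix all blocks $y'_l$ with $l\neq i$. The padding bits of $y'_i$ are not all zero with probability
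$$\frac{2^{w+p}-2^w}{2^{w+p}-1}\ \ge\ 1-2^{-p}.$$
In this event $y_i$ is uniform, so the conditional expectation of $g$ has absolute value at most $\lambda$. Otherwise its absolute value is at most 1. Hence $|G(x)|\le\mu$.

By Bayes' rule, the output probability of $x$ is proportional to $1-G(x)$. This is 0 for $x_S=0$ and lies in $[1-\mu,1+\mu]$ elsewhere. Finally, $\Pr[b=-1]\ge\Pr[x_S\ne0]\,(1-\mu)/2\ge(1-\mu)/4$. □

We will use two special cases:
$$r(\lambda,1)\le\frac4{1-\lambda},\qquad\qquad r(\lambda,p(q))\le q\quad\text{if }\lambda\le2^{-p(q)}.\tag{1}$$
The second one holds because $\mu\le2^{1-p(q)}\le(q-1)/(q+1)$. To make the residue small, sources can be combined.

**Lemma 2.** *Consider $t$ sources for the same set $S$, with block length 1 and residues $\lambda_i^{(1)},\dots,\lambda_i^{(t)}$.*

1. *Their uniform mixture is a source for $S$ with block length 1 and $\lambda_i\le\frac1t\sum_a\lambda_i^{(a)}$.*
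2. *Draw one pair from each source independently, concatenate corresponding blocks, and multiply the labels. This* product *is a source for $S$ with block length $t$ and $\lambda_i\le\prod_a\lambda_i^{(a)}$.*

*Proof.* For the mixture, $g=\frac1t\sum_ag_a$. For the product, $g=\prod_ag_a$, and the factors depend on disjoint bits, so that $E_ig=\prod_aE_ig_a$. □

## 5 Recovering the Clause from a Hypothesis

A hypothesis need not display the clause, and it may reject many other subcubes as well. We show that $S$ can be recovered nevertheless.

For $h:\{0,1\}^N\to\{0,1\}$ let $\hat h(A)=\mathbb E_x[h(x)(-1)^{\sum_{i\in A}x_i}]$, where $x$ is uniform.

**Fact 1 ([7, 11]).** *Given $\theta>0$ and oracle access to $h$, one can compute in time $\mathrm{poly}(N,1/\theta)$ a list of at most $4/\theta^2$ sets that, with probability at least $1/2$, contains every $A$ with $|\hat h(A)|\ge\theta$.*

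**Proposition 2.** *Let $k\ge2$, $1\le r\le2^k$, and $N\ge2^{15k}$. Let $L$ be an $r$-learner or a safe learner for $k$-clauses over $N$ variables with running time $T$. Suppose that a distribution $P$ on fewer than $N$ variables hides a set $S$, $1\le|S|\le k$, with ratio $r$. Then $S$ can be found from samples of $P$ in time $\mathrm{poly}(T)$ with probability at least $9/10$.*

*Proof.* We first find one element of $S$. If $L$ is an $r$-learner, pad the samples with uniform bits to $N'=N$ variables. If $L$ is safe, pad them to $N'=N-1$ variables, and fix the last variable to 1 both in all samples given to $L$ and in its hypothesis.

In a *trial* we apply one uniformly random permutation of the $N'$ variables to all samples, run $L$, and undo the permutation in the result. Call the resulting hypothesis *good* if
$$\Delta(h):=\mathbb E_x[h(x)]-\mathbb E_x[h(x)\mid x_S=0]\ \ge\ \frac1{16r}.$$

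**Claim 1:** *With error probability at most $1/N$, we can in time $\mathrm{poly}(T)$ either find an element of $S$ or conclude that a trial is good with probability at least $1/8$.*

Let $L$ be an $r$-learner. Each assignment has probability at most $r/|\mathtt{sat}(C_S)|\le2r/2^N$ under $P$. A hypothesis as in Definition 1 thus has $\mathbb E_x[h(x)]\ge1/(4r)$ and $\Delta(h)\ge1/(8r)$. So a trial is good with probability at least $1/2$.

Now let $L$ be safe. Every finite sequence of satisfying assignments of a clause has positive probability under uniform sampling. Hence $L$ has no false positives on samples from $P$ either, and $\Delta(h)=\mathbb E_x[h(x)]$.

Let $P_i$ arise from $P$ by replacing the first $i$ variables with fresh uniform bits. Let $a_i$ be the probability that the hypothesis of a trial on $P_i$ accepts a fresh uniform assignment. On $P_{N'}$ the learner sees uniform positive samples for the clause $x_N$, so $a_{N'}\ge1/4$. For $i\notin S$ we have $P_i=P_{i-1}$ and hence $a_i=a_{i-1}$.

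Estimate all $a_i$ within $1/(64N)$. If the estimates for $a_{i-1}$ and $a_i$ differ by more than $1/(32N)$, then $i\in S$. Otherwise all true differences are at most $1/(16N)$, which gives $a_0\ge3/16$. Then $\mathbb E_x[h(x)]\ge1/16$ holds with probability at least $1/8$. This proves Claim 1.

**Claim 2:** *If a trial is good with probability at least $1/8$, an element of $S$ can be found in time $\mathrm{poly}(T)$ with error probability at most $1/N$.*

Averaging the Fourier expansion of $h$ over the subcube $x_S=0$ gives
$$\Delta(h)=-\sum_{\emptyset\ne A\subseteq S}\hat h(A).$$
So for a good $h$, some nonempty $A\subseteq S$ has $|\hat h(A)|\ge\theta:=2^{-k}/(16r)$.

Extend each trial by applying Fact 1 before the permutation is undone. Let $V$ be the union of the listed sets of size at most $k$, expressed in the original variables. Then $V$ meets $S$ with probability at least $1/16$. Hence some $i\in S$ satisfies $\Pr[i\in V]\ge1/(16k)$.

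On the other hand, $P$ is invariant under permutations of the variables outside $S$. Because of the random permutation, all these variables are equally likely to lie in $V$. Since $|V|\le4k/\theta^2=2^{10}kr^24^k$, each $i\notin S$ satisfies
$$\Pr[i\in V]\ \le\ \frac{2^{10}kr^24^k}{N-1-k}\ \le\ \frac1{32k}.$$
The last step uses $2^{15}k^2r^24^k\le2^{15+6k}\le2^{14k}\le N-1-k$. By Hoeffding's inequality, the variable that occurs most often in $O(k^2\log N)$ trials belongs to $S$ with probability at least $1-1/N$. This proves Claim 2.

It remains to iterate. Suppose that $R\subseteq S$ has been found. Under $P$, the event $x_R=0$ has probability 0 if $R=S$, and at least $2^{-k}/r$ otherwise. Sampling distinguishes these cases. If $R\ne S$, keep only the samples with $x_R=0$ and overwrite $x_R$ with uniform bits. The resulting distribution hides $S\setminus R$ with ratio $r$, so the two claims yield a new element.

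There are at most $k+1$ rounds. With a polynomial cutoff for the sampling, each of them fails with probability at most $4/N$. The total error is below $1/10$. □

We combine Propositions 1 and 2, and stop if `Flatten` draws more than ten times the bound on its expected total number of pairs. By Markov's inequality this gives:

**Proposition 3.** *Consider a source for $S$ with $n$ blocks of length $w$ and residue $\lambda<1$. Let $p\ge1$, $k\ge(w+p)|S|$, $r(\lambda,p)\le r\le2^k$, and $N\ge2^{15k}n$. Given an $r$-learner or a safe learner for $k$-clauses over $N$ variables with running time $T$, one can find $S$ in time $\mathrm{poly}(T)$ with probability at least $4/5$.*

## 6 Sources from Juntas

Let $f$ be a nonconstant $j$-junta and $S$ the set of its relevant variables. Two assignments with different values of $f$ must differ somewhere in $S$, so their XOR satisfies $C_S$. The next lemma turns this observation into a source. We regard $f$ also as a function on $\{0,1\}^S$, and write $z^{\oplus i}$ for $z$ with bit $i$ flipped.

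**Lemma 3.** *Let $z$ be a random assignment such that $z_S$ is uniform on a set $R\subseteq\{0,1\}^S$. Let $x$ be uniform and independent of $z$. Then*
$$(y,b):=(x\oplus z,\ f(x)f(z))$$
*is a source for $S$ with block length 1 and $\lambda_i\le1-\tau_i$. Here $\tau_i$ is the fraction of all $v\in R$ with $v^{\oplus i}\in R$ and $f(v^{\oplus i})\ne f(v)$.*

*Proof.* The string $y$ is uniform and independent of $z$. Thus
$$g(y)=\frac1{|R|}\sum_{v\in R}f(v)\,f(y_S\oplus v),$$
which equals 1 for $y_S=0$. Furthermore,
$$E_ig(y)=\frac1{|R|}\sum_{v\in R}f(v)\,(E_if)(y_S\oplus v).$$
The second factor is the same for $v$ and $v^{\oplus i}$. Hence the terms counted by $\tau_i$ cancel in pairs. Every other term has absolute value at most 1. □

To sample this source we need a uniform labelled example together with a pair $(z,f(z))$. The four rows of Theorem 1 come from different ways to provide the latter.

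*Proof (Theorem 1).* We describe a procedure that proposes $S$ with some probability, and then explain how to test proposals.

**Row (a).** Take a second uniform example as $(z,f(z))$. Then $R=\{0,1\}^S$. Every variable of $S$ is relevant, so $\tau_i\ge2^{1-j}$. By (1), padding length $p=1$ gives ratio at most $2^{j+1}\le2^k$. Proposition 3 applies with $k=2j$.

For the other rows, guess $j'=|S|$ and choose a random colouring $c:[n]\to[j']$. It is bijective on $S$ with probability at least $e^{-j}$. Assume that this is the case. For $u\in\{0,1\}^{j'}$ let $z(u)$ give each variable $i$ the value $u_{c(i)}$, and put $F(u):=f(z(u))$. Up to the names of its variables, $F$ is the function $f$ on $\{0,1\}^S$.

**Rows (b) and (c).** For every colour $a$, guess a string $u^a$ such that $F(u^a)=1$ and flipping bit $a$ changes the value to $-1$. Such strings exist, so all guesses are right with probability at least $2^{-j^2}$. Apply Lemma 3 with $z=z(u)$, where $u$ is a uniform choice between $u^a$ and its flipped version. This gives a source in which the relevant variable of colour $a$ has residue 0.

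By Lemma 2, the mixture of these $j'$ sources has residue at most $1-1/j$. With $p=1$ we get ratio at most $4j\le2^k$ and clause length at most $2j$. This is row (b).

The product of the same sources has block length $j'$ and residue 0. With $p=p(q)$ we get ratio at most $q$ and clause length at most $j(j+p(q))$. This is row (c).

**Row (d).** Guess which colours belong to $B$. This succeeds with probability at least $2^{-j}$ and determines $F$. Choose $u$ uniformly among the strings that have $(|B|-1)/2$ or $(|B|+1)/2$ ones on the colours of $B$, and let $z=z(u)$. Then
$$\tau_i=1\ \text{ for } i\in A,\qquad \tau_i=\frac{|B|+1}{2|B|}>\frac12\ \text{ for } i\in B.$$
The product of $p(q)$ copies of this source has residue at most $2^{-p(q)}$. With padding length $p(q)$ we get ratio at most $q$ and clause length at most $2p(q)j$.

In every row, Proposition 3 finds $S$ with probability at least $4/5$ if the guesses are right. We enforce its time bound also when they are wrong. It suffices to repeat the procedure $2^{O(j)}$ times in rows (a) and (d), and $2^{O(j^2)}$ times in rows (b) and (c). Except in row (b), this number is polynomial in $N$.

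Finally, test each proposal $S'$ of size at most $j$ on $O(j^24^j)$ fresh examples. Reject it if two examples agree on $S'$ but have different labels. If $S'$ misses a relevant variable, there are two assignments to $S\cup S'$ that witness this, each of probability at least $4^{-j}$. For a sufficiently large constant in the sample size, with high probability all such proposals are rejected, and the examples exhibit the whole truth table of an accepted proposal. Testing $S'=\emptyset$ first covers constant functions. □

## 7 Sources from Learning with Errors

A noisy linear relation among $s$ hidden elements of $\mathbb T$ yields a source with residue 0. When the random elements are replaced by LWE samples, the position of the relation becomes impossible to determine, even with unbounded time. An algorithm that finds the position therefore tells the two cases apart.

**Proposition 4.** *Let $d$ be sufficiently large, $2\le s\le d$, $m^s\ge4Q^d$, and $1<q\le2$. Put $w=\lceil\log8s\rceil$ and $k=s(w+p(q))$. If $k$-clauses over $N\ge2^{15k}sm$ variables have a $q$-learner or a safe learner with running time $T\le2^d$, then $H(d)\le\mathrm{poly}(T)$.*

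*Proof.* Let $I=[s]\times[m]$. Consider rows that consist of a uniform vector $u\in\mathbb Z_Q^d$ and $|I|-1$ elements of $\mathbb T$. Either these elements are uniform, or they are the LWE values at $u$ for $|I|-1$ independent uniform secrets, which are the same in all rows. We distinguish these cases with advantage at least $1/2$. A hybrid argument over the secrets then gives advantage at least $1/(2sm)$ for a single secret, which proves the claim.

The distinguisher chooses $\sigma\in[m]^s$ uniformly and sets
$$S=\{(i,\sigma_i):i\in[s]\},\qquad *=(s,\sigma_s).$$
Let $\xi\in\mathbb R^I$ have independent standard normal entries outside $*$, and let $\xi_*=-\sum_{v\in S\setminus\{*\}}\xi_v$. Denote the covariance matrix of $\xi$ by $\Gamma$. Outside $S$ it is the identity. On $S$ its nonzero eigenvalues are those of $\mathrm{Id}+\mathbf 1\mathbf 1^{\top}$ in dimension $s-1$, and so they are at most $s$. Hence $s\,\mathrm{Id}-\Gamma$ is positive semidefinite.

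Each row is converted into a pair $(y,b)$ as follows.

1. Denote its elements of $\mathbb T$ by $c_v$, $v\in I\setminus\{*\}$, and set $c_*=-\sum_{v\in S\setminus\{*\}}c_v$.
2. Set $a=c+e'$, where $e'$ is a fresh centred normal vector with covariance $\alpha^2(s\,\mathrm{Id}-\Gamma)$.
3. Choose $\rho\in\mathbb T$ uniformly, and obtain $a'$ by adding $\rho$ to all entries of $a$ in $\{1\}\times[m]$.
4. Let $y_v$ be the first $w$ binary digits of $a'_v\in[0,1)$. Set $b=1$ if $\rho\in[-1/4,1/4)$ modulo 1, and $b=-1$ otherwise.

The distinguisher runs the algorithm of Proposition 3 on these pairs, with $p=p(q)$ and $r=q$, and accepts if it returns $S$. Note that neither steps 3 and 4 nor that algorithm use $\sigma$.

**Case 1: the rows are uniform.** Then $c$ is uniform subject to $\sum_{v\in S}c_v=0$. Let $e=\sum_{v\in S}e'_v$. Since $\sum_{v\in S}\xi_v=0$, the variance of $e$ is $\alpha^2s^2\le d^{-2}$. Exactly one element of $S$ is shifted in step 3. Therefore $a'$ is uniform on $\mathbb T^I$, it is independent of $e$, and
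$$\rho=\sum_{v\in S}a'_v-e\pmod 1 .$$

Condition on $|e|\le1/8$. The string $y$ remains uniform, and $\mathbb E[b\mid y]$ depends only on $y_S$. If $y_S=0$, then $\sum_{v\in S}a'_v$ lies in $[0,s2^{-w})\subseteq[0,1/8)$, and thus $b=1$. Averaging over any one block of $S$ makes $\rho$ uniform. So $(y,b)$ is a source for $S$ with residue 0, and by (1) Proposition 3 applies.

The condition fails with probability at most $2\exp(-d^2/128)$ per row, and only $\mathrm{poly}(T)=2^{O(d)}$ rows are used. The distinguisher thus accepts with probability at least $4/5-o(1)$.

**Case 2: the rows are LWE samples** with secrets $K_v$, $v\ne*$. Put $K_*=-\sum_{v\in S\setminus\{*\}}K_v$ and $\mathbf K=(K_v)_{v\in I}$. Then
$$a_v=\langle u,K_v\rangle/Q+e''_v\qquad\text{for all }v\in I,$$
where $e''$ is centred normal with covariance $\alpha^2\Gamma+\alpha^2(s\,\mathrm{Id}-\Gamma)=s\alpha^2\,\mathrm{Id}$. Consequently, given $\mathbf K$, the distribution of the algorithm's input does not depend on $\sigma$.

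For every $\sigma$, the family $\mathbf K$ is uniform on a subset of $(\mathbb Z_Q^d)^I$ of density $Q^{-d}$. So each pair $(\sigma,\mathbf K)$ is at most $Q^d$ times as likely as it would be for a uniform $\mathbf K$ independent of $\sigma$. In that independent experiment, any algorithm returns $S$ with probability at most $m^{-s}$. Hence the distinguisher accepts with probability at most $Q^dm^{-s}\le1/4$.

The advantage is at least $11/20-o(1)$. All real numbers that are rounded or compared with a threshold have densities bounded by $\mathrm{poly}(d)$. Computing with $d^3$ bits therefore changes some pair $(y,b)$ only with probability $o(1)$, and the advantage stays above $1/2$. □

*Proof (Theorem 2).* Let $p=p(q)$. If $k/(\log k+p)$ is below a suitable absolute constant, the first bound follows from $T\ge N$. Otherwise let $s$ be the largest integer with
$$k_0:=s(\lceil\log8s\rceil+p)\le k/30 .$$
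Then $s\ge2$ and $s=\Omega(k/(\log k+p))$. Put
$$m=\lfloor N^{2/5}\rfloor,\qquad d=\left\lfloor\frac{s\log N}{20\log\log N}\right\rfloor .$$
For large $N$ we have $s\le d\le\log^2N$. From $Q\le2d^3$ we get $\log Q\le7\log\log N$, and hence
$$4Q^d\le4N^{7s/20}\le m^s .$$
Moreover, $2^{15k_0}sm\le\sqrt N\,sm\le N$.

The given learner also learns $k_0$-clauses. By Proposition 4, either $T>2^d$ or $H(d)\le\mathrm{poly}(T)$. Thus $H(d)\ge2^{\Omega(d^\beta)}$ with $\beta\le1$ implies $T\ge2^{\Omega(d^\beta)}$. For $\beta=1$ this is the first statement.

For $k=\lfloor\log N\rfloor$ and fixed $q$ we have $d=\Omega\big((\log N/\log\log N)^2\big)$. Then $d^\beta=\omega(\log N)$ for every $\beta>1/2$, which gives the second statement. □

## 8 Conclusions

Under the stated LWE assumption, the polynomial time result of [12] does not extend to log-term DNF formulas, even if properness is given up and the target is one monotone clause. If XOR-MAJ juntas need time $n^{\Omega(j)}$, then for every fixed $q>1$ the exponent of Valiant's distribution-free algorithm is optimal up to a constant factor.

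Two gaps remain. The LWE bound loses a factor $\log k\,\log\log n$ in the exponent. Also, for fixed $q>1$ our reduction from arbitrary $j$-juntas needs clauses of length about $j^2$. Can this length be made linear?
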